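\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\textsf{NP}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}

\title{On the Hardness of Beating\\ Constant Delay Lattice Train Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Carufel et al.\ studied trains of integer length $\ell$ that run at unit speed on non-overlapping axis-parallel tracks with endpoints in $\Z^d$. Their formulas look at one train at a time and avoid all collisions with delay at most $d\ell-1$ if all trains move in positive directions, at most $6\ell-1$ in the plane, and at most $5$ if $d=3$ and $\ell=1$.

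We ask how much can be gained by a better formula, or by an efficient algorithm that sees the whole network. We prove that the first and third bounds are tight, and that the planar worst case is exactly $\min\{6\ell,8\ell-8\}-1$ for $\ell\geqslant2$.

Our main result holds for every fixed $d\geqslant2$, $\ell$ and set of allowed directions. For every integer $D\geqslant2\ell$ below the worst-case delay, it is \NP-hard to distinguish networks that can be scheduled with delay $2\ell$ from networks that need more than $D$. In the plane, for each $\ell\geqslant4$, the gap is $2\ell$ versus $6\ell-1$. For $\ell=1$ we obtain the exact approximation threshold, assuming $\textsf{P}\neq\NP$: it is $5/2$ in three dimensions, and $(d-1)/2$ for positive networks with $d\geqslant4$.
\end{abstract}

\section{Introduction}

De Carufel, Hill, Maheshwari, Roy and Schultz Xavier da Silveira \cite{DHMRS} studied a lattice version of a question that Arkin and Mitchell raised in connection with the work of Ajay et al.\ \cite{AJR}. Trains of length $\ell$ run without stopping on axis-parallel tracks. Each may be held back at its departure point, and the goal is to avoid collisions while keeping the largest delay small. For three classes of networks they found closed formulas for the delays, with bounds independent of the number of trains. By computer search they showed that the bounds are tight in finitely many cases, and they asked for lower bounds for further lengths.

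These formulas do not inspect the other trains, so one would expect an algorithm to do much better on networks that are far from the worst case. Hardness is known in related models. Dasler and Mount \cite{DM} proved it for a traffic crossing in which vehicles may stop, and used 2-SAT to handle unit delays. Scheffer \cite{Scheffer} proved it for three trains of variable speed on curved tracks, and Bayen et al.\ \cite{BGV} studied the approximability of delayed walks in graphs. For the networks of \cite{DHMRS} we know of no published hardness result. On the side of complexity theory, our work is closest to approximate graph colouring. Krokhin et al.\ \cite{KOWZ} studied that problem through maps on tori, and Fei, Minzer and Wang \cite{FMW} recently obtained the \NP-hardness of colouring $3$-colourable graphs with any constant number of colours.

\subsection{New Results}

We first determine the worst-case delay in the three classes of \cite{DHMRS} (Theorems \ref{thm:positive}, \ref{thm:plane} and \ref{thm:space}). All bounds proved there are tight with one exception: for planar trains of length $3$, the bound $17$ can be lowered to $15$.

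We then show that, whenever the worst case exceeds $2\ell$, it is \NP-hard to beat it by even one time unit, \emph{even on networks that are promised to have a schedule with delay $2\ell$} (Theorem \ref{thm:main}). The promise does not grow with the dimension. It cannot be lowered to $\ell$ unless $\textsf{P}=\NP$ (Theorem \ref{thm:sat}). In the three classes this determines the best polynomial-time approximation ratio exactly for $\ell=1$, and within a factor $2\ell/(\ell+1)$ in general (Corollary \ref{cor:ratio}). Table \ref{tab} summarizes the results.

The reduction rests on a description of schedules by traffic signals. In the easy networks, signals of period $2\ell+1$ suffice, but their phases are hard to find. In the difficult networks, any schedule would yield signals that work for all phases at once, and these cost the full worst-case delay. The geometric work is to impose arbitrary constraints on the phases using only straight, non-overlapping tracks. One tool, a hardness lemma for hypergraph colouring, is proved in the Appendix.

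\section{Preliminaries}

Throughout, we fix integers $d\geqslant2$ and $\ell\geqslant1$ and a set $U\subseteq\{\pm e_1,\dots,\pm e_d\}$ of allowed directions. The letter $D$ denotes a non-negative integer.

\begin{definition}[\cite{DHMRS}]
A regular network is a finite set of non-overlapping directed segments, called tracks, with endpoints in $\Z^d$ and directions in $U$. Two tracks cross if they are perpendicular and share a point. A schedule gives each track a non-negative delay so that, at every crossing,
\[ |(\tau+\delta)-(\tau'+\delta')|\geqslant\ell, \]
where $\tau,\tau'$ are the two delays and $\delta,\delta'$ are the distances from the two departure points to the crossing. The delay of a schedule is the largest delay in it.
\end{definition}

We write $\opt(\mathcal N)$ for the least delay of a schedule of $\mathcal N$, and $\Delta=\Delta(U,\ell)$ for the supremum of $\opt$ over all regular networks. The optimum is attained with integer delays \cite[Theorem 2.5]{DHMRS}, so we consider only those.

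\begin{definition}
A train is a pair $(u,p)\in U\times\Z^d$. Its line is $p+\R u$, and its body under delay $\tau$ is $\{p-(\tau+j)u:0\leqslant j<\ell\}\subset\Z^d$. The train of a track consists of its direction and its departure point.

If $\mathcal T$ is a finite set of trains with distinct lines, its long network has a track from $p-\Lambda u$ to $p+\Lambda u$ for each $(u,p)\in\mathcal T$. Here $\Lambda$ is an integer larger than all distances between the points $p$.
\end{definition}

\begin{definition}
A signal for perpendicular $u,v\in U$ is a map $\Z^d\to\{u,v\}$ that is invariant under translation by $u-v$. A plan consists of one signal for each such unordered pair. A point is green for $u$ if all signals involving $u$ take the value $u$ there. A plan serves $(u,p)$ within $D$ if, for some delay in $\{0,\dots,D\}$, its whole body is green for $u$.
\end{definition}

\begin{lemma}\label{lem:plans}
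If a plan serves the trains of a regular network within $D$, then $\opt\leqslant D$. The long network of $\mathcal T$ has $\opt\leqslant D$ if, and only if, some plan serves all of $\mathcal T$ within $D$.
\end{lemma}

\begin{proof}
Take perpendicular trains $(u,p)$ and $(v,p')$ with delays $\tau$ and $\tau'$. If their lines do not meet, no coset of $\Z(u-v)$ meets both bodies. If the lines meet at $p+\delta u=p'+\delta'v$, the differences between body points are
\[ (\tau'+\delta'+j')v-(\tau+\delta+j)u,\qquad 0\leqslant j,j'<\ell. \]
Hence some coset meets both bodies exactly when $|(\tau+\delta)-(\tau'+\delta')|<\ell$. In particular, trains with green bodies do not collide.

In a long network, two tracks cross whenever their lines meet, and both distances are increased by $\Lambda$, which leaves the collision condition unchanged. Under a schedule, therefore, no coset of $\Z(u-v)$ meets bodies of both directions $u$ and $v$. We can then define the signals coset by coset so that all bodies are green.
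\end{proof}

Let $r_1,\dots,r_k$ be the vectors $e_a\pm e_b$ with $a<b$, so that $k=d(d-1)\geqslant2$. The signal for $\{u,v\}$ has \emph{type} $i$ if $u-v=\pm r_i$. Both of our constructions place translates of a box $\Omega=\{-W,\dots,W\}^d$ at the points
\[ z(y)=\sum_{i=1}^k B^iy_ir_i,\qquad y\in[N]^k, \]
where $[N]=\{1,\dots,N\}$ and $B=5(N+W)$.

\begin{lemma}\label{lem:boxes}
Let $y\neq y'$. No axis-parallel line meets both $\Omega+z(y)$ and $\Omega+z(y')$. A coset of $\Z r_i$ meets both only if $y$ and $y'$ agree outside coordinate $i$.
\end{lemma}

\begin{proof}
Let $w$ be a unit coordinate vector or one of the $r_i$. Suppose there is an index $j$ with $y_j\neq y'_j$ and $r_j\neq w$, and take the largest. As $r_j$ is not parallel to $w$, some form $\lambda(x)=w_ax_b-w_bx_a$ has $|\lambda(r_j)|\geqslant1$. Also $\lambda(w)=0$ and $|\lambda(x)|\leqslant2\|x\|_\infty$. Thus
\[ |\lambda(z(y)-z(y'))|\geqslant B^j-4NB^{j-1}>4W. \]
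So $\lambda$ takes disjoint sets of values on the two boxes, and no line parallel to $w$ meets both.
\end{proof}

Let $C_i$ be the finite set of possible restrictions to $\Omega$ of the family of all signals of type $i$. It is a singleton if there are no such signals. Put $K=|C_1|\cdots|C_k|$. Given a plan, let $c_i(y)\in C_i$ record its signals of type $i$ on $\Omega+z(y)$, translated back to $\Omega$. The key fact is that \emph{$c_i(y)$ does not depend on $y_i$}.

Suppose that $\Omega$ contains all bodies of a train $h$ under delays at most $D$. For $c\in\prod_iC_i$, set $\fail_h(c)=0$ if these signals serve $h$ within $D$, and $\fail_h(c)=1$ otherwise. A plan then serves the translated train $h+z(y)$ within $D$ exactly when $\fail_h(c_1(y),\dots,c_k(y))=0$.

\begin{theorem}\label{thm:universal}
We have $\Delta\leqslant D$ if, and only if, a single plan serves all trains within $D$. If $\Delta>D$, there is a finite set of trains with distinct lines that no plan serves within $D$.
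\end{theorem}

\begin{proof}
If one plan serves all trains, then $\Delta\leqslant D$ by Lemma \ref{lem:plans}. Suppose none does. Serving a train depends on finitely many signal values, so by compactness some finite set $\mathcal H_0$ is served by no plan. Its trains may share lines.

Choose $\Omega$ to contain all their bodies under delays at most $D$. For each $y\in[N]^k$, pick $h_y\in\mathcal H_0$ independently and uniformly. The trains $h_y+z(y)$ have distinct lines by Lemma \ref{lem:boxes}. There are at most $K^{N^{k-1}}$ choices of the functions $c_1,\dots,c_k$. For each choice and each $y$, at least one member of $\mathcal H_0$ fails. The probability that some plan serves all the chosen trains is therefore at most
\[ K^{N^{k-1}}\bigl(1-1/|\mathcal H_0|\bigr)^{N^k}, \]
which is below $1$ for large $N$. This gives the required set, and its long network has $\opt>D$.
\end{proof}

\section{Results}

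\begin{theorem}\label{thm:positive}
If $U=\{e_1,\dots,e_d\}$, then $\Delta=d\ell-1$.
\end{theorem}

\begin{proof}
The upper bound is \cite[Theorem 3.1]{DHMRS}. Suppose a plan serves all trains within $M-1$, where $M=d\ell-1\geqslant\ell$. Along a lattice line of direction $u$, consecutive fronts of green bodies are at some distance $g\leqslant M$. At least $\min\{g,\ell\}\geqslant g\ell/M$ of the $g$ points from one front up to the next are green. So the points green for $u$ fill at least a fraction $\ell/M-o(1)$ of a large cube. These $d$ sets are disjoint, but $d\ell/M>1$. Theorem \ref{thm:universal} completes the proof.
\end{proof}

\begin{theorem}\label{thm:plane}
If $d=2$, all directions are allowed and $\ell\geqslant2$, then $\Delta=\min\{6\ell,8\ell-8\}-1$.
\end{theorem}

\begin{proof}
List the directions cyclically as $u_0,\dots,u_3$, with indices modulo $4$. The form $\phi_i(a)=-\langle u_{i-1}+u_i,a\rangle$ identifies the signal for $\{u_{i-1},u_i\}$ with a word indexed by $\Z$. Let $S_i$ be the set of positions at which $\ell$ consecutive letters $u_i$ begin, and define $T_i$ likewise for $u_{i-1}$. These two sets are at distance at least $\ell$.

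The pair $(\phi_i(p),\phi_{i+1}(p))$ ranges over all pairs of integers of equal parity, and both entries grow by $1$ when $p$ is replaced by $p-u_i$. Hence a plan serves all trains within $M-1$ exactly when
\begin{equation}\label{eq:meet}
(S_i+2n)\cap T_{i+1}\ \text{meets every set of $M$ consecutive integers, for all $i$ and all $n\in\Z$.}
\end{equation}

\emph{Upper bound.} For $\ell\neq3$ this is \cite[Theorem 3.2]{DHMRS}. For $\ell=3$, use words with runs of four equal letters for even $i$, and of eight for odd $i$, placed so that
\begin{align*}
S_i&=\{0,1\}+8\Z, & T_i&=\{4,5\}+8\Z && (i\text{ even}),\\
S_i&=\{1,\dots,6\}+16\Z, & T_i&=\{9,\dots,14\}+16\Z && (i\text{ odd}).
\end{align*}
Each set in the second row meets $\{2n,2n+1\}+8\Z$ for every $n$. So \eqref{eq:meet} holds with $M=16$.

\emph{Lower bound.} Suppose \eqref{eq:meet} holds with $M=\min\{6\ell,8\ell-8\}-1$. Whenever two elements of $S_i$ are not separated by an element of $T_i$, add the integers between them to $S_i$, and do the same for $T_i$. This preserves \eqref{eq:meet} and the distance between the sets. Now $S_i$ and $T_i$ consist of alternating intervals of bounded length, which we call \emph{blocks}. A \emph{gap} of a set is the open interval between two of its consecutive blocks. Lengths are differences of endpoints. Each gap is at least $2\ell$ longer than the block of the other set inside it.

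Let $s_i$ and $t_i$ be the largest block lengths of $S_i$ and $T_i$. Summing over $i$ shows that $s_i+t_{i+1}\leqslant t_i+s_{i+1}$ for some $i$. For this $i$, name the sets $S_i,T_{i+1}$ as $X,Y$, in such an order that their largest block lengths satisfy $s\leqslant t$. Let $g$ and $g'$ be the largest gap lengths of $X$ and $Y$. Then
\begin{equation}\label{eq:a}
g+g'\geqslant4\ell+s+t.
\end{equation}
We will shift $X$ by even amounts. We can thus put any chosen point \emph{just after} a point of $Y$, that is, $1$ or $2$ units to its right. After any such shift, call an open interval with integer endpoints \emph{free} if it misses $X\cap Y$. By \eqref{eq:meet}, free intervals have length at most $M<6\ell$. In particular, neither set can miss two consecutive blocks of the other, since these blocks and the three adjacent gaps would form a free interval.

Put the right end of a longest gap of $X$ just after the left end of a longest gap of $Y$. The union of the two gaps is free, so
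\begin{equation}\label{eq:b}
g+g'\leqslant M+2\leqslant8\ell-7.
\end{equation}
With \eqref{eq:a} this gives $s+t\leqslant4\ell-7$, and so $s+2<2\ell$.

Let $I$ and $I'$ be the blocks before and after a longest gap of $X$. Whenever $I$ lies in a gap of $Y$, the block $I'$ must meet $Y$. Put the left end of $I$ just after the left end of a longest gap of $Y$. Then $I$ lies in that gap and $I'$ does not, so
\begin{equation}\label{eq:c}
g'\leqslant g+2s+2.
\end{equation}

Next let $J$ be a longest block of $Y$, with neighbouring blocks $J^-$ and $J^+$. Slide $I$ in steps of $2$ through all its positions inside the gap between $J^-$ and $J$. Two successive positions of $I'$ span a length of at most $s+2<2\ell$. Hence $I'$ meets one and the same block of $Y$ throughout.

We claim that this block is $J$. Otherwise $I'$ lies to the right of $J$. Take the leftmost position, and let $I^-$ be the block before $I$, so that $\max I^-\leqslant\max J^-+2-2\ell$. The interval $(\max I^-,\min J^+)$ is free and has length at least $6\ell-2+t$, so $t\leqslant1$. As $\ell\geqslant2$, it follows that $I^-$ ends before $J^-$ begins. Then $X$ misses both $J^-$ and $J$, which is impossible. This proves the claim.

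In the rightmost position we have $\max I\geqslant\min J-2$ and $\max I+g\leqslant\max J$. Thus $g\leqslant t+2$, and \eqref{eq:a} gives $g'\geqslant4\ell+s-2$. By \eqref{eq:c},
\[ g+g'\geqslant2g'-2s-2\geqslant8\ell-6, \]
which contradicts \eqref{eq:b}.
\end{proof}

\begin{theorem}\label{thm:space}
If $d=3$, all directions are allowed and $\ell=1$, then $\Delta=5$.
\end{theorem}

\begin{proof}
The upper bound is \cite[Theorem 3.3]{DHMRS}. Suppose a plan serves all trains within $4$. Call axis $i$ \emph{active} at $(a,t)\in\Z^3\times\Z$ if $a-tu$ is green for $u$ for some $u\in\{e_i,-e_i\}$. At most one axis is active at $(a,t)$, since $a-tu$ and $a-tv$ differ by a multiple of $u-v$.

Restrict $a$ to a lattice line parallel to $e_i$. The map $(a_i,t)\mapsto(a_i-t,a_i+t)$ is a bijection onto the black cells of a chessboard colouring of $\Z^2$. Cut the first coordinate just before each point that is green for $e_i$, and the second just before each point that is green for $-e_i$. This divides the board into $g\times g'$ rectangles with $g,g'\leqslant5$. In each rectangle, the inactive black cells lie in a $(g-1)\times(g'-1)$ subrectangle, so their number is at most
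\[ \bigl\lceil(g-1)(g'-1)/2\bigr\rceil\leqslant\tfrac{8}{25}gg'. \]
(The ceiling matters only for $g,g'\in\{2,4\}$, where the left side is $1$, $2$ or $5$.) Half of all cells are black. So each axis is active on at least a fraction $9/25-o(1)$ of a large cube in $\Z^4$, which is impossible for three axes.
\end{proof}

\section{Hypergraph Colouring and Lower Bounds}

We reduce from the following problem. Let $\T=\R/\Z$, and let $|\cdot|$ denote the distance to $0$ in $\T$.

\begin{lemma}\label{lem:phases}
For all integers $P\geqslant3$ and $K\geqslant1$ there is $\eta>0$ with the following property. Given a finite set $V$ and a non-empty list $\mathcal E$ of tuples $(v_g)_{g\in\Z_P}$ of elements of $V$, it is \NP-hard to distinguish these cases:
\begin{itemize}
\item Yes: there is $\theta:V\to\T$ such that each tuple has an $\alpha\in\T$ with $|\theta(v_g)-\alpha-g/P|\leqslant1/(2P)$ for all $g$.
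\item No: every colouring of $V$ with $K$ colours makes at least a fraction $\eta$ of the tuples monochromatic.
\end{itemize}
\end{lemma}

The proof is in the Appendix. To apply the lemma, we attach an element of $V$ to each type of signal in each box $\Omega+z(y)$. For type $j$, this element must not depend on $y_j$. We use the generalized inner product, whose discrepancy was bounded by Babai, Nisan and Szegedy \cite{BNS}.

Let $q$ be a prime, let $m\geqslant1$ and put $N=q^{(k-1)(m+1)}$. Regard $y_i\in[N]$ as an array of elements $y_{ija}\in\F_q$, where $j\neq i$ and $0\leqslant a\leqslant m$. Write $y_{-j}=(y_i)_{i\neq j}$, and define
\[ \rho_j(y)=\sum_{i\neq j}y_{ij0}+\sum_{a=1}^m\prod_{i\neq j}y_{ija},\qquad
\nu_{j,w}(y)=\begin{cases}q,&\rho_j(y)=w,\\0,&\text{otherwise.}\end{cases} \]
These are functions of $y_{-j}$. A \emph{cylinder product} is a function of $y_{-j}$ of the form $\prod_{i\neq j}f_i$, where $|f_i|\leqslant1$ and $f_i$ does not depend on $y_i$. A function is \emph{$A$-simple} if it is a linear combination of cylinder products whose coefficients have absolute sum at most $A$. The product of an $A$-simple and an $A'$-simple function is $AA'$-simple.

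\begin{lemma}\label{lem:address}
\textup{(a)} For fixed $y_{-j}$ and uniform $y_j$, the values $\rho_i(y)$ with $i\neq j$ are independent and uniform.

\textup{(b)} If $f(y_{-j})$ is $A$-simple, then $|\E(\nu_{j,w}-1)f|\leqslant Aq\,(k/q)^{m/2^{k-1}}$.
\end{lemma}

\begin{proof}
For (a), the entry $y_{ji0}$ is a summand of $\rho_i$ and occurs nowhere else.

For (b), we may take $f$ to be a cylinder product. We have $\nu_{j,w}-1=\sum_\chi\chi(\rho_j-w)$, summed over the non-trivial additive characters of $\F_q$. Apply the Cauchy--Schwarz inequality once for each $i\neq j$, duplicating $y_i$ and discarding $f_i$. This gives
\[ |\E\,\chi(\rho_j)f|^{2^{k-1}}\leqslant\E\,\chi\Bigl(\sum_{\omega\in\{0,1\}^{k-1}}(-1)^{|\omega|}\rho_j\bigl((y_i^{\omega_i})_{i\neq j}\bigr)\Bigr), \]
where all $y_i^0,y_i^1$ are independent. For $k=2$ the right side is $0$. For $k>2$ the inner sum is $\sum_{a=1}^m\prod_{i\neq j}(y^0_{ija}-y^1_{ija})$. The right side is then the $m$-th power of the probability that a product of $k-2$ independent uniform elements vanishes, so it is at most $(k/q)^m$.
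\end{proof}

We now prove the main result. The last part of the proof replaces sparse functions by dense ones, one at a time. It borrows this strategy from Conlon, Fox and Zhao \cite{CFZ}, and the use of polynomial approximation from Green and Tao \cite{GT}.

\begin{theorem}\label{thm:main}
Fix $d$, $\ell$, $U$ and an integer $D$ with $2\ell\leqslant D<\Delta(U,\ell)$. It is \NP-hard to distinguish regular networks with $\opt\leqslant2\ell$ from those with $\opt>D$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:universal}, there is a fixed finite set $\mathcal H$ of trains with distinct lines that no plan serves within $D$. Choose $\Omega$ to contain all their bodies under delays at most $D$, and define $C_i$ and $K$ as before. For every $c\in\prod_iC_i$, some $h\in\mathcal H$ has $\fail_h(c)=1$.

Put $Q=2\ell+1$ and $P=2Q$. Take $\eta$ from Lemma \ref{lem:phases}, and put $\beta=\eta/(4k|\mathcal H|)$. For each $j$, fix a polynomial that approximates the minimum function on $[0,1]^{C_j}$ uniformly within $\beta$. Let $b$ bound their degrees, and put $m=2^{k-1}(kb+2)$. All of these are constants. Given an instance $(V,\mathcal E)$, pad $V$ with unused elements and identify it with $\F_q$, where the prime $q=O(|V|)$ exceeds a sufficiently large constant.

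\emph{The network.} Of two perpendicular directions, call \emph{first} the one whose axis has the smaller index. Let $h=(u,p)\in\mathcal H$. The signals involving $u$ have distinct types. If the signal for $\{u,v\}$ has type $i$, define $g_i(h)\in\Z_P$ by
\[ g_i(h)=\begin{cases}2\langle u+v,p\rangle,&\text{if $u$ is first,}\\ 2\langle u+v,p\rangle+Q,&\text{if $v$ is first.}\end{cases} \]
For the remaining types put $g_i(h)=0$. Let $\mathcal T$ consist of the trains $h+z(y)$, with $h\in\mathcal H$ and $y\in[N]^k$, for which some tuple $(v_g)\in\mathcal E$ satisfies
\begin{equation}\label{eq:present}
\rho_i(y)=v_{g_i(h)}\quad\text{for all } i.
\end{equation}
These trains have distinct lines by Lemma \ref{lem:boxes}. We output the long network of $\mathcal T$. This takes polynomial time, because $N=q^{O(1)}$.

\emph{The Yes case.} The \emph{periodic signal of phase $\psi\in\T$} for $\{u,v\}$ shows the first direction at $a\in\Z^d$ exactly when $\psi-\langle u+v,a\rangle/Q$ lies in $[0,1/2)$ modulo $1$. On $\Omega+z(y)$, let every signal of type $i$ be the periodic signal of phase $\theta(\rho_i(y))$, translated by $z(y)$. If a coset of $\Z r_i$ meets the boxes of $y$ and $y'$, then $y_{-i}=y'_{-i}$ by Lemma \ref{lem:boxes}. The two phases then agree and $z(y)-z(y')\in\Z r_i$. So these definitions are consistent and extend to a plan.

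Let $h+z(y)\in\mathcal T$ with $h=(u,p)$, and take $\alpha$ for a tuple satisfying \eqref{eq:present}. In this box, a signal of type $i$ has phase $\alpha+g_i(h)/P+\xi_i$, where $|\xi_i|\leqslant1/(4Q)$. If it involves $u$, it shows $u$ at $p-ju+z(y)$ exactly when
\[ \alpha+\xi_i+j/Q\in[0,1/2)\pmod 1. \]
Choose $\tau\in\{0,\dots,2\ell\}$ with $\alpha+\tau/Q\in[\frac1{4Q},\frac5{4Q})$ modulo $1$. For $\tau\leqslant j<\tau+\ell$, the displayed quantity lies in $[0,(\ell+\frac12)/Q)=[0,1/2)$. So the body under delay $\tau$ is green, and $\opt\leqslant2\ell$.

\emph{The No case.} Suppose that $\opt\leqslant D$, so that some plan serves $\mathcal T$ within $D$. Choose $(v_g)\in\mathcal E$, $h\in\mathcal H$ and $y\in[N]^k$ independently and uniformly, and put $w_i=v_{g_i(h)}$. A \emph{strategy} consists of maps $\kappa_i:[N]^k\times V\to C_i$ such that $\kappa_i(y,w)$ does not depend on $y_i$. For $0\leqslant j\leqslant k$, let
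\[ \mu_j=\min_{\text{strategies}}\ \E\Bigl[\fail_h\bigl(\kappa_1(y,w_1),\dots,\kappa_k(y,w_k)\bigr)\prod_{i>j}\nu_{i,w_i}(y)\Bigr]. \]
The strategy $\kappa_i(y,w)=c_i(y)$ given by the plan shows that $\mu_0=0$, because the product vanishes unless \eqref{eq:present} holds.

On the other hand, for any strategy and fixed $y$, the map $w\mapsto(\kappa_i(y,w))_i$ colours $V$ with $K$ colours. At least a fraction $\eta$ of the tuples are monochromatic, and on each of those some $h$ fails. Hence $\mu_k\geqslant\eta/|\mathcal H|=4k\beta$. We obtain a contradiction by showing that $\mu_j\leqslant\mu_{j-1}+3\beta$ for $1\leqslant j\leqslant k$.

Fix a strategy attaining $\mu_{j-1}$. For $c\in C_j$ and each possible value $w$ of $w_j$, define
\[ \Phi_{w,c}(y_{-j})=\E\Bigl[\fail_h\bigl(\kappa_1(y,w_1),\dots,c,\dots,\kappa_k(y,w_k)\bigr)\prod_{i>j}\nu_{i,w_i}(y)\Bigm| y_{-j},\ w_j=w\Bigr], \]
with $c$ in position $j$. By Lemma \ref{lem:address}(a), $0\leqslant\Phi_{w,c}\leqslant1$. Put $\Phi_w=\min_c\Phi_{w,c}$. Then
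\[ \mu_{j-1}\geqslant\E[\nu_{j,w_j}\Phi_{w_j}]\qquad\text{and}\qquad\mu_j\leqslant\E[\Phi_{w_j}]. \]
The first inequality holds because $\nu_{j,w}$ and $\kappa_j$ do not depend on $y_j$. The second follows on replacing $\kappa_j(y,w)$ by a minimizing $c$.

Fix the tuple, $h$ and $y_j$, and expand the integrand of $\Phi_{w,c}$ according to the values of the $\kappa_i$ with $i\neq j$. We get at most $K$ terms $\prod_{i\neq j}f_i$. Here $f_i$ is the indicator of one value of $\kappa_i(y,w_i)$, multiplied by $\nu_{i,w_i}$ if $i>j$. It is bounded by $q$ and does not depend on $y_i$. Averaging shows that $\Phi_{w,c}$ is $Kq^k$-simple.

Substituting the $\Phi_{w,c}$ into our fixed polynomial, we find that $\Phi_w$ is uniformly within $\beta$ of an $O(q^{kb})$-simple function. Since $\E|1-\nu_{j,w}|\leqslant2$, Lemma \ref{lem:address}(b) gives
\[ \mu_j-\mu_{j-1}\leqslant\E[(1-\nu_{j,w_j})\Phi_{w_j}]\leqslant2\beta+O\bigl(q^{kb+1}(k/q)^{kb+2}\bigr)=2\beta+O(1/q). \]
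This is at most $3\beta$ by the choice of $q$.
\end{proof}

\begin{theorem}\label{thm:sat}
For $D\leqslant\ell$, one can find a schedule with delay at most $D$, or decide that none exists, in polynomial time.
\end{theorem}

\begin{proof}
We reduce to 2-SAT. Represent each delay $\tau$ by Boolean variables $[\tau\geqslant a]$ with the clauses $[\tau\geqslant a+1]\Rightarrow[\tau\geqslant a]$. They are true for $a\leqslant0$ and false for $a>D$. A crossing requires $\tau-\tau'\geqslant\alpha$ or $\tau'-\tau\geqslant\alpha'$, for integers with $\alpha+\alpha'=2\ell$.

If $\alpha'>D$, only the first alternative is possible. It is expressed by $[\tau'\geqslant a]\Rightarrow[\tau\geqslant a+\alpha]$ for $0\leqslant a\leqslant D$. The case $\alpha>D$ is symmetric. Otherwise $\alpha=\alpha'=D=\ell$, and the requirement is $\{\tau,\tau'\}=\{0,D\}$. This is expressed by $[\tau\geqslant1]\Rightarrow[\tau\geqslant D]$, the same clause for $\tau'$, and $[\tau\geqslant1]\Leftrightarrow\neg[\tau'\geqslant1]$.
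\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$d$ & $\ell$ & Signs & Bound in \cite{DHMRS} & $\Delta$ & \NP-hard gap\\
\hline\hline
$\geqslant2$ & $\geqslant1$ & $+$ & $d\ell-1$ & $d\ell-1$ & $2\ell$ vs.\ $d\ell-1$, if $(d-2)\ell\geqslant2$\\
\hline
2 & 2 & $\pm$ & 7 & 7 & 4 vs.\ 7\\
\hline
2 & 3 & $\pm$ & 17 & 15 & 6 vs.\ 15\\
\hline
2 & $\geqslant4$ & $\pm$ & $6\ell-1$ & $6\ell-1$ & $2\ell$ vs.\ $6\ell-1$\\
\hline
3 & 1 & $\pm$ & 5 & 5 & 2 vs.\ 5\\
\hline
\end{tabular}
\caption{\label{tab}Worst-case delays and the gaps given by Theorem \ref{thm:main}. Tightness was shown in \cite{DHMRS} for planar networks with $\ell\leqslant2$, positive planar networks with $\ell\leqslant10$, and positive networks with $d=3$ and $\ell=1$.}
\end{table}

\begin{corollary}\label{cor:ratio}
In each class of Table \ref{tab} with $\Delta>2\ell$, the minimum delay can be approximated within a factor $\Delta/(\ell+1)$ in polynomial time, and every factor below $\Delta/(2\ell)$ is \NP-hard. In particular, if $\textsf{P}\neq\NP$ and $\ell=1$, the best factor is $5/2$ for $d=3$ with all directions allowed, and $(d-1)/2$ for positive networks with $d\geqslant4$.
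\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:sat} for $D=0,\dots,\ell$ in turn. If every attempt fails, then $\opt\geqslant\ell+1$, and we return the explicit schedule with delay at most $\Delta$. The hardness is Theorem \ref{thm:main} with $D=\Delta-1$.
\end{proof}

\section{Open Problems}

For $\ell\geqslant2$, our results leave open what can be achieved efficiently when the optimum lies strictly between $\ell$ and $2\ell$. For long trains in the plane, the best approximation ratio lies between $3-o(1)$ and $6$ if $\textsf{P}\neq\NP$, and we do not know its value. Also, the extremal networks given by Theorem \ref{thm:universal} are large. It would be interesting to know how few trains suffice to force delay $6\ell-1$.

\section*{Appendix}

We prove Lemma \ref{lem:phases}. We need it in this particular form, with phases in the Yes case and a constant fraction in the No case, so we give a full proof. The use of tori follows \cite{KOWZ}, and the pattern of questions resembles Feige's multi-prover system \cite{Feige}. We claim no credit for combining circle-valued codes with Austin's theorem. We recall that idea from a 2026 OpenAI preprint on independent sets in $3$-colourable graphs, although we have not verified the attribution. The proof relies only on the following three results.

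\begin{itemize}
\item \emph{Label Cover} \cite{ALMSS,Raz,Feige}. An instance is a simple biregular bipartite graph, with a left and a right alphabet and, for each edge, a map from the left alphabet to the right one. A labelling satisfies an edge if this map sends the left label to the right label. For every $\varepsilon>0$, it is \NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\varepsilon$ can. Degrees and alphabets may be taken bounded in terms of $\varepsilon$.

\item \emph{Austin's theorem} \cite[Theorem 1.1]{Austin}, applied to each of $K$ components. Let $X$ be $\T$ or $[0,1]$ with the uniform measure, and use maximum metrics on $X^L$ and $\R^K$. For all $\lambda,\gamma>0$ there is $J(\lambda,\gamma)$, independent of the finite set $L$, such that every $\lambda$-Lipschitz map $X^L\to\R^K$ is within $\gamma$ in $L^1$ of a function of at most $J(\lambda,\gamma)$ coordinates.

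\item \emph{The topological Radon theorem} \cite{BB}. Every continuous map from an $(n+1)$-dimensional simplex to $\R^n$ takes the same value at two points lying in disjoint faces.
\end{itemize}

\paragraph{Influences.}
For $H:\T^L\to\R^K$ and $a\in L$, let $\Inf_a(H)$ be the expected norm of the change in $H(z)$ when coordinate $a$ of a uniform point $z$ is resampled. If $H$ is within $\gamma$ in $L^1$ of a function not depending on coordinate $a$, then $\Inf_a(H)\leqslant2\gamma$.

Call $H$ \emph{moving} if it is $2P$-Lipschitz and for every $z$ there is $g\in\Z_P$ with $\|H(z)-H(z+g/P)\|\geqslant1/2$. Here $g/P$ is added to every coordinate. We claim that there are $\delta>0$ and $m$, depending only on $P$ and $K$, such that
\begin{equation}\label{eq:inf}
\text{a moving map has an influence $\geqslant3\delta$, and at most $m$ influences $>\delta$.}
\end{equation}
Indeed, for independent uniform $z,z'$, the triangle inequality gives
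\[ \tfrac12\leqslant\sum_g\E\|H(z)-H(z+g/P)\|\leqslant2P\,\E\|H(z)-H(z')\|. \]
Approximate $H$ within $1/(16P)$ by a function of at most $J_0=J(2P,1/(16P))$ coordinates. Resampling all other coordinates changes $H$ by at most $1/(8P)$ on average. So the influences of the chosen coordinates sum to at least $1/(8P)$. We can take $\delta=1/(24PJ_0)$ and $m=J(2P,\delta/2)$.

\paragraph{Constants.}
Put $r=2m+2$ and $N=\lceil4Pr/\delta\rceil$. Let $\mathcal G$ be the set of $t\in\{0,1/N,\dots,1\}^r$ whose largest entry is $1$. Put
\[ \gamma=\frac{\delta}{8|\mathcal G|},\qquad R=\lceil3/\gamma\rceil,\qquad n=2PR,\qquad b=J(2Pr,\gamma),\qquad\varepsilon=\frac1{2b^2|\mathcal G|^2}. \]
We reduce from Label Cover with this $\varepsilon$.

\paragraph{The reduction.}
A \emph{question} $q$ is a tuple of Label Cover vertices indexed by the non-empty subsets of $[r]$. It is a \emph{left question} if all its entries are left vertices. Let $L_q$ be the product of the alphabets of its entries. Write $q\to q'$ if $q'$ arises by replacing some left entries of $q$ by neighbours. The edge maps then give a projection $\pi:L_q\to L_{q'}$, and these projections are compatible with composition.

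Let $V$ consist of the pairs $(q,x)$ with $x$ in the grid $(\frac1n\Z/\Z)^{L_q}$. Form a graph on $V$ with two kinds of edges. Join $(q,x)$ to $(q,x')$ if $x$ and $x'$ are within $1/n$ in every coordinate. Join $(q',x)$ to $(q,x\circ\pi)$ if $q\to q'$. This graph has polynomial size and bounded degree.

For every left question $q$ and grid point $x$, list in $\mathcal E$ all tuples $(v_g)$ in which each $v_g$ is within graph distance $R$ of $(q,x+g/P)$. Each left question contributes at least one tuple, and at most a constant number $C$.

\paragraph{The Yes case.}
Given a labelling that satisfies all edges, let $\theta(q,x)$ be the entry of $x$ at the tuple of labels of $q$. It changes by at most $1/n$ along edges of the first kind, and not at all along edges of the second kind. Since $R/n=1/(2P)$, we can take $\alpha=\theta(q,x)$ for the tuples listed for $(q,x)$.

\paragraph{The No case.}
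Fix a colouring of $V$ with $K$ colours. Call a left question \emph{clean} if none of the tuples it contributes is monochromatic. We show that at most half of the left questions are clean, which proves the lemma with $\eta=1/(2C)$.

For $v\in V$, let $f(v)\in\R^K$ list the graph distances from $v$ to the colour classes, divided by $R$ and truncated at $1$. The map $f(q,\cdot)$ is $2P$-Lipschitz on the grid. Extend it, component by component, to a $2P$-Lipschitz map $F_q$ on $\T^{L_q}$. Rounding down to the grid changes $F_q$ by at most $1/R$. Rounding also commutes with $x\mapsto x\circ\pi$ and with adding $g/P$. Hence
\begin{equation}\label{eq:consistent}
\|F_q(x\circ\pi)-F_{q'}(x)\|\leqslant3/R\leqslant\gamma\qquad\text{whenever } q\to q'.
\end{equation}
If $q$ is clean and $x$ is a grid point, then some $(q,x+g/P)$ is farther than $R$ from the colour class of $(q,x)$. The corresponding component of $f$ is $0$ at one of these points and $1$ at the other. As $1-2/R\geqslant1/2$, the map $F_q$ is moving.

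Choose an independent uniform Label Cover edge $e_S$ for each non-empty $S\subseteq[r]$. For $I\subseteq[r]$, let $q_I$ have in position $S$ the left end of $e_S$ if $S$ meets $I$, and the right end otherwise. Write $L_I=L_{q_I}$. Then $q_{[r]}$ is a uniform left question, and $q_I\to q_{I'}$ whenever $I'\subseteq I$. We regard vectors indexed by $L_{I'}$ as indexed by $L_I$, by composing with the projection.

For $t\in\mathcal G$ with support $I$, define
\[ G_t\bigl((x_j)_{j\in I}\bigr)=F_{q_I}\Bigl(\sum_{j\in I}t_jx_j\bmod1\Bigr),\qquad x_j\in[0,1]^{L_{\{j\}}}. \]
This map is $2Pr$-Lipschitz. By a rule depending only on $G_t$, choose a function $\widetilde G_t$ of at most $b$ coordinates that is within $\gamma$ of it in $L^1$. Each chosen coordinate is indexed by an element of some $L_{\{j\}}$. Let $A_t\subseteq L_\emptyset$ be the set of projections of these elements. Call a pair $t,t'\in\mathcal G$ a \emph{match} if their supports are disjoint and $A_t\cap A_{t'}\neq\emptyset$. Two claims complete the proof.

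\medskip
\emph{Claim 1: a match exists with probability at most $1/2$.}
Fix $t,t'$ with disjoint supports $I,I'$, and condition on all edges except $e_I$. Then $G_t$ depends only on the left end of $e_I$, and $G_{t'}$ only on its right end. The entries in position $I$ of the chosen indices give lists of at most $b$ labels for these two ends. If $A_t$ meets $A_{t'}$, the lists contain a pair of labels satisfying $e_I$. Labelling each vertex at random from its list shows that this has probability at most $b^2\varepsilon$. Now sum over $t$ and $t'$.

\medskip
\emph{Claim 2: if $q_{[r]}$ is clean, a match exists.}
Choose $x=(x_1,\dots,x_r)$ uniformly. For $t\in[0,1]^r$, define
\[ H_t(z)=F_{q_{[r]}}\Bigl(z+\sum_jt_jx_j\Bigr),\qquad z\in\T^{L_\emptyset}. \]
Every $H_t$ is moving.

Let $t\in\mathcal G$ and pick $j$ with $t_j=1$. Obtain $x^z$ from $x$ by replacing $x_j$ with $x_j+z\bmod1$. By \eqref{eq:consistent}, $\|H_t(z)-G_t(x^z)\|\leqslant\gamma$. For each $z$ the point $x^z$ is uniform, so
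\[ \E_x\E_z\|H_t(z)-\widetilde G_t(x^z)\|\leqslant2\gamma. \]
By Markov's inequality, the inner expectation exceeds $\delta/2$ with probability at most $1/(2|\mathcal G|)$. Fix an $x$ for which this happens for no $t\in\mathcal G$. As a function of $z$, $\widetilde G_t(x^z)$ depends only on the coordinates in $A_t$. Therefore
\begin{equation}\label{eq:list}
\Inf_a(H_t)>\delta\ \text{ implies }\ a\in A_t\qquad(t\in\mathcal G).
\end{equation}

For a probability vector $s\in\R^r$, put $t(s)=s/\max_js_j$ and
\[ w(s)=\bigl(\max\{0,\Inf_a(H_{t(s)})-2\delta\}\bigr)_{a\in L_\emptyset}. \]
The map $w$ is continuous. By \eqref{eq:inf}, $w(s)$ has between $1$ and $m$ non-zero entries. A Vandermonde matrix gives a linear map to $\R^{2m}$ that is injective on such vectors. The simplex of probability vectors has dimension $2m+1$. So the topological Radon theorem gives $s,s'$ with disjoint supports and $w(s)=w(s')$. In particular, some $a$ has influence greater than $2\delta$ on both $H_{t(s)}$ and $H_{t(s')}$.

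Round $t(s)$ and $t(s')$ down to $t,t'\in\mathcal G$. The supports remain disjoint. Each of the two maps changes uniformly by at most $2Pr/N\leqslant\delta/2$, so each influence changes by at most $\delta$. By \eqref{eq:list}, $a\in A_t\cap A_{t'}$. This proves Claim 2, and with it the lemma. \qed

\end{document}
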